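\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EP}{\mathrm{EP}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ep}{\mathbb{E}_\Pi}
\newcommand{\MinEP}{\ensuremath{\mathtt{MinEP}}}

\begin{document}

\title{The Price of Minimizing Exploration Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much reward an agent loses
by greedily minimizing exploration potential.
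In Bernoulli bandits with a uniform prior,
its regret is asymptotically exactly $3/2$ times the Lai--Robbins bound.
No other smooth, increasing function of the absolute deviation
improves this factor,
and every power below one makes the agent fail on some bandit.
The factor is also not caused by myopia:
we find the exact tradeoff between regret and
the second-order decay exponent of exploration potential,
and every uniformly good policy with the best exponent pays at least $3/2$.
A reweighting of the greedy rule attains every point of this tradeoff,
including the Lai--Robbins bound itself.
\end{abstract}

\section{Introduction}

An agent that only tries to reduce its uncertainty can still earn high rewards,
provided that the uncertainty is about the right quantity.
\citet{RCV} proposed to greedily reduce
the posterior entropy of the best arm's mean in a multi-armed bandit.
They argued, by an asymptotic calculation and by simulation,
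that this attains the regret bound of \citet{LR}.
\citet{AIM} proved the corresponding statement
for an analytic approximation of the rule with Gaussian rewards,
and left other reward distributions open.
\citet{Ryzhov} found the limiting sampling ratios
of expected improvement and related myopic rules, also for Gaussian rewards.
For exact greedy uncertainty reduction with Gaussian processes,
\citet{BBG} prove consistency.
Their key hypothesis, which goes back to \citet{DeGroot},
is that no observation increases the uncertainty in expectation.

\emph{Exploration potential} \citep[$\EP$;][]{Leike}
measures uncertainty in units of reward.
In a bandit it is the posterior expectation of
the absolute error in the estimated mean of the best arm.
Leike observed experimentally that
the algorithm \MinEP, which greedily minimizes $\EP$,
has fairly low regret, but gave no bound.
He also asked whether the definition of $\EP$ is the right one
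and how fast $\EP$ should decay.

In this paper we ask what it costs to minimize exploration potential,
and whether a different measure of error would cost less.
For Bernoulli bandits with any number of arms we prove the following.
\begin{enumerate}[(i)]
\item The regret of \MinEP{} is asymptotic to
$3/2$ times the Lai--Robbins bound (Theorem~\ref{thm:regret}).
This holds for the exact algorithm, without forced exploration,
and ties between arms are allowed.
\item Replace the absolute error $u$ by any smooth, increasing function $\ell(u)$.
If the resulting algorithm has subpolynomial regret on all bandits,
then its factor is at least $3/2$ on each of them (Theorem~\ref{thm:barrier}).
Among the powers $u^\alpha$, only Leike's choice $\alpha = 1$ attains this.
\item All policies with subpolynomial regret
have the same $\EP$ to first order.
The second-order term is at least $T^{-3/2+o(1)}$,
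and making it $T^{-\beta+o(1)}$ for $\beta \in [1,3/2]$
costs exactly a factor $\beta$ in regret (Corollary~\ref{cor:tradeoff}).
\end{enumerate}

The constant can be guessed from a balance like that of \citet{RCV}.
At time $t$, pulling the best arm lowers $\EP$ by about $t^{-3/2}$,
so the other arms should be pulled
until their probability of being best has dropped to about $t^{-3/2}$.
The obstacle to a proof is that $\EP$ is not a Bayes risk.
The estimate in its definition does not minimize the error being measured,
so an observation can increase $\EP$ in expectation.

For example, let the mean of arm~1 be $0$, $1/2$, or $1$
with prior probabilities $1/4$, $1/2$, $1/4$,
and let arm~2 have the known mean $1/4$.
Then $\EP = 1/8$, and pulling arm~1 raises its expectation to $3/16$.
Hence \MinEP{} never tries arm~1,
although that arm is best with probability $3/4$.
We show that Beta posteriors escape this trap, though only narrowly,
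and that they fall into it for every power $\alpha < 1$.

\section{Preliminaries and Notation}

There are $k \geq 2$ Bernoulli arms with true means $\mu \in (0,1)^k$.
Each arm has an i.i.d.\ sequence of rewards,
and its $s$-th pull reveals the $s$-th entry.
We write $\PP$ and $\EE$ for probability and expectation under $\mu$,
and $o_P(1)$ for a term that tends to $0$ in $\PP$-probability.
Let $\mu^* := \max_i \mu_i$, $\Delta_i := \mu^* - \mu_i$,
and $d_i := d(\mu_i,\mu^*)$, where $d$ is the binary relative entropy.
With $N_i = N_i(T)$ the number of pulls of arm $i$ in $T$ steps,
the \emph{regret} and the \emph{Lai--Robbins constant} are
\[
R_T := \sum_i \Delta_i\, \EE N_i(T)
\qquad\text{and}\qquad
\LR(\mu) := \sum_{i:\,\Delta_i>0} \frac{\Delta_i}{d_i}.
\]
A policy is \emph{uniformly good} iff $R_T = o(T^\varepsilon)$
for all $\varepsilon > 0$ and all $\mu \in (0,1)^k$.
By \citet[Thm.~2]{LR}, such a policy satisfies
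$d_i N_i(T)/\log T \geq 1 - o_P(1)$ for every suboptimal arm $i$.
In particular, $N_i(T) \to \infty$ almost surely
and $\liminf R_T/\log T \geq \LR(\mu)$.

The agent has the uniform prior on the vector of means $\theta \in [0,1]^k$.
We write $\Pi$ and $\Ep$ for its current posterior probability and expectation.
Under $\Pi$ the $\theta_i$ are independent
with $\mathrm{Beta}(a_i,b_i)$ densities $f_i$,
where $n_i := a_i + b_i = N_i + 2$. We set
\[
m_i := \frac{a_i}{n_i}, \quad
D_i := \Ep|\theta_i - m_i|, \quad
M_i := \max_{j \neq i} \theta_j, \quad
p_i := \Pi(\theta_i > M_i),
\]
and drop the index when only one arm is under discussion.
A pull changes $m$ to $m^+ := (a+1)/(n+1)$ or to $m^- := a/(n+1)$.
Let $\mathcal{E}_\eta$ be the event that
the posterior mean of every arm lies in $[\eta,1-\eta]$ at every sample size.
By the strong law, $\PP(\mathcal{E}_\eta) \uparrow 1$ as $\eta \downarrow 0$.
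The letters $c$ and $C$ denote positive constants
that may change from line to line
and never depend on the time or on the pull counts.

We need some facts about the Beta distribution.
It is sub-Gaussian with variance proxy $1/(4(n+1))$ \citep[Thm.~1]{MA}, so
\begin{equation}\label{eq:subgauss}
\Pi(|\theta - m| > u) \leq 2e^{-2nu^2}.
\end{equation}
From $(\theta(1-\theta)f)' = -n(\theta-m)f$ we get
\begin{equation}\label{eq:partial}
\int_y^1 (\theta - m) f \,d\theta = \frac{y^a(1-y)^b}{nB(a,b)},
\end{equation}
and hence, with $y = m$ and Stirling's formula,
\begin{equation}\label{eq:D}
D = \frac{2a^ab^b}{n^{n+1}B(a,b)}
  = \sqrt{\frac{2m(1-m)}{\pi n}}\; e^{O(1/a+1/b)}.
\end{equation}
Thus $D \geq c/n$. The variance gives $D \leq n^{-1/2}$.
If $m \in [\eta,1-\eta]$, then with constants depending on $\eta$,
\begin{equation}\label{eq:density}
\begin{gathered}
\sqrt{n} f(\theta) + |f'(\theta)| \leq Cn\, e^{-n(\theta-m)^2/2},\\
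f(\theta) \geq c\sqrt{n} \quad\text{for } |\theta-m| \leq \eta/(2\sqrt{n}).
\end{gathered}
\end{equation}
To see this, write
\[
f = \frac{nD\,e^{-nd(m,\theta)}}{2\theta(1-\theta)},
\qquad
\frac{f'}{f} = \frac{n(m-\theta)+2\theta-1}{\theta(1-\theta)},
\]
and use $2(\theta-m)^2 \leq d(m,\theta) \leq (\theta-m)^2/(\theta(1-\theta))$.
For $n \geq 4/\eta$ the denominators are absorbed by half of the exponential,
because $e^{-d(m,\theta)} \leq 2(\theta(1-\theta))^\eta$.
For smaller $n$ there are only finitely many polynomials $f$.

Let $Q_{i,s}(x)$ be the value of $\Pi(\theta_i > x)$ after $s$ pulls of arm $i$.
The next lemma is a variant of estimates
used for Thompson sampling by \citet{AG}.

\begin{lemma}[Posterior Tails]\label{lem:tails}
Let $0 < x < 1$.
\begin{enumerate}[(i)]
\item If $x > \mu_i$, then $-\frac1s \log Q_{i,s}(x) \to d(\mu_i,x)$ almost surely.
For $0 < d' < d(\mu_i,x)$,
the number $V$ of $s$ with $Q_{i,s}(x) > e^{-sd'}$ has finite expectation.
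\item If $x < \mu_i$, then
$W := \sup_s\, (s+2)^3 \big(1/Q_{i,s}(x) - 1\big)$ has finite expectation.
\end{enumerate}
\end{lemma}
\begin{proof}
If $Y$ of the first $s$ rewards are ones,
then $Q := Q_{i,s}(x)$ is the probability that
a $\mathrm{Bin}(s+1,x)$ variable is at most $Y$.
For $y := Y/(s+1) \leq x$, the usual binomial bounds give
$(s+2)^{-1} \leq Q\, e^{(s+1)d(y,x)} \leq 1$.
So (i) follows from the strong law and Hoeffding's inequality.

For (ii), pick $z \in (x,\mu_i)$ with $d(z,x) < d(z,\mu_i)$.
If $Y \geq zs$, then $1/Q - 1 \leq Ce^{-cs}$ by \eqref{eq:subgauss}.
Moreover $Q \geq \binom{s}{Y}x^Y(1-x)^{s+1-Y}$, so
\[
\EE[1/Q;\, Y < zs]
\leq \sum_{j < zs} \frac{\mu_i^j(1-\mu_i)^{s-j}}{x^j(1-x)^{s+1-j}}
\leq \frac{s+1}{1-x}\, e^{s(d(z,x) - d(z,\mu_i))}.
\]
Thus $\EE[1/Q - 1]$ decays exponentially in $s$,
and we can bound the supremum by the sum.
\end{proof}

By (i), for $\mu^* < x < 1$ the random variable
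$Z_x := \prod_j \inf_s (1 - Q_{j,s}(x))$ is almost surely positive.
Under any policy and at any time,
\begin{equation}\label{eq:Z}
p_i \geq \Pi(\theta_i > x \geq M_i) \geq Z_x\, Q_{i,N_i}(x).
\end{equation}

\section{Greedy Minimization of Exploration Potential}

\subsection{Definition}

\begin{definition}[Exploration Potential and Gain]
A \emph{deviation function} is a continuous $\ell: [0,1] \to [0,1]$
with $\ell(0) = 0$ that has a continuous, positive derivative on $(0,1]$.
Its \emph{exploration potential} is
\[
\EP^\ell := \sum_{i=1}^k \Ep\big[\ell(|\theta_i - m_i|);\ \theta_i > M_i\big].
\]
The \emph{gain} $g_i$ is the Bayes-expected decrease of $\EP^\ell$
from one pull of arm $i$.
The policy $\MinEP[\ell]$ pulls an arm of largest gain,
breaking ties by index.
\end{definition}

The choice $\ell(u) = u$ gives the quantity $\EP$ and the algorithm \MinEP{}
of \citet[Sec.~4]{Leike}.

Pulling arm $i$ changes only the estimate $m_i$.
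By the tower property,
the other summands of $\EP^\ell$ are unchanged in expectation, and
\begin{equation}\label{eq:gain}
g_i = \int_0^1 \phi_i\, G_i\, f_i \,d\theta = \Ep\, h_i(M_i).
\end{equation}
Here $G_i$ is the posterior distribution function of $M_i$, and
\begin{align*}
\phi(\theta) &:= \ell(|\theta-m|) - \theta\,\ell(|\theta-m^+|)
                 - (1-\theta)\,\ell(|\theta-m^-|), \\
h(y) &:= \int_y^1 \phi f \,d\theta.
\end{align*}
So $h(y)$ is the gain of an arm whose only rival has the known mean $y$.
For the rest of this section, $\ell(u) = u$.

\subsection{Positivity}

\begin{proposition}[Every Pull Helps]\label{prop:positive}
For all integers $a,b \geq 1$ we have $\phi(\theta) \leq |\theta-m|/(n+1)$, and
\begin{enumerate}[(i)]
\item $h(y) \geq \dfrac{D}{8(n+1)^2}\,\Pi(\theta > y)$ for all $y \in [0,1]$,
\item $h(y) \geq \dfrac{1}{n+1}\displaystyle\int_y^m (m-\theta) f\,d\theta$
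      for $y \leq m$,
\item $h(y) \geq \dfrac{D}{2(n+1)}\,\Pi(\theta > y)$ for $y \geq m^+$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have
$\theta(\theta-m^+) + (1-\theta)(\theta-m^-) = \frac{n}{n+1}(\theta-m)$.
By the triangle inequality,
\[
\phi(\theta) = \frac{|\theta-m|}{n+1} - \kappa(\theta),
\]
where $\kappa \geq 0$ vanishes outside $(m^-,m^+)$.
We first bound $K := \int_0^1 \kappa f\,d\theta$.
Let $D'$ be the Bayes-expected value of $D$ after one pull.
Then $\int_0^1 \phi f\,d\theta = D - D'$, so $K = D' - \frac{n}{n+1}D$.
Define
\[
I(x) := \frac{(x+1)^{x+1}}{e\,x^x} = \exp \int_x^{x+1} \log u \,du.
\]
From \eqref{eq:D}, $B(a+1,b) = mB(a,b)$, and $B(a,b+1) = (1-m)B(a,b)$,
\[
D' = 2\,\frac{(a+1)^{a+1}b^b + a^a(b+1)^{b+1}}{(n+1)^{n+2}B(a,b)}
   = \frac{nD}{n+1}\cdot\frac{I(a)+I(b)}{I(n)}.
\]
Since the logarithm is concave, $\sqrt{x(x+1)} \leq I(x) \leq x + \frac12$.
Therefore
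\begin{equation}\label{eq:K}
K \leq \frac{D}{n+1}\Big(\sqrt{n(n+1)} - n\Big)
  \leq \frac{D}{n+1}\Big(\frac12 - \frac{1}{8(n+1)}\Big).
\end{equation}

For $y \leq m$ we have
\[
h(y) \geq \frac{1}{n+1}\Big(\frac D2 + \int_y^m (m-\theta)f\,d\theta\Big) - K,
\]
and \eqref{eq:K} gives both (i) and (ii) in this range.
For $y \geq m^+$ we have $h(y) = \Ep[\theta-m;\,\theta>y]/(n+1)$.
Since
$\Ep[\theta-m \mid \theta>y] \geq \Ep[\theta-m \mid \theta>m] \geq D/2$,
this gives (iii), and hence (i) in this range.

It remains to prove (i) on $[m,m^+]$.
There $\phi(\theta) = \frac{\theta-m}{n+1} - 2\theta(m^+-\theta)$ is convex,
negative at $m$, and positive at $m^+$.
So $h$ first increases and then decreases,
and $h(y) \geq \min\{h(m),h(m^+)\}$.
We have shown $h(m) \geq D/(8(n+1)^2)$. By \eqref{eq:partial},
\[
h(m^+) = \frac{D}{2(n+1)}\Big(\frac{m^+}{m}\Big)^a\Big(\frac{n}{n+1}\Big)^b
\geq \frac{D}{2e(n+1)} \geq \frac{D}{8(n+1)^2}. \qedhere
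\]
\end{proof}

Together with \eqref{eq:gain} and $c/n \leq D \leq n^{-1/2}$, this yields
\begin{equation}\label{eq:sandwich}
c\,n_i^{-3}\,p_i
\;\leq\; g_i
\;\leq\; \frac{1}{n_i}\,\Ep\big[|\theta_i-m_i|;\ \theta_i>M_i\big]
\;\leq\; n_i^{-3/2}.
\end{equation}
In particular, $\EP$ is a supermartingale under the Bayesian mixture,
whatever the policy.

The leading terms cancel in our bound on $h(m)$,
which is smaller by a factor of order $n$ than the bound for a distant rival.
The next lemma shows that this loss cannot affect all arms at once.

\begin{lemma}[Some Gain Is Large]\label{lem:large}
If $m_j \in [\eta,1-\eta]$ and $n_j \leq t$ for all $j$,
then $\max_j \sqrt{n_j}\,g_j \geq c/t$,
where $c$ depends only on $\eta$ and $k$.
\end{lemma}
\begin{proof}
Take an arm with $p \geq 1/k$.
By \eqref{eq:density}, the density of its rival $M$ is at most $C\sqrt t$.
Choose a constant $\delta \in (0,\eta/2]$ so small that
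$w := \delta/\sqrt t$ satisfies $\Pi(|M-m| \leq w) \leq 1/(2k)$.
By \eqref{eq:D}, $D \geq c/\sqrt n$.

If $n \leq 1/w$, then Proposition~\ref{prop:positive}(i) gives
$\sqrt n\,g \geq cn^{-2} \geq cw^2$, as required.
Otherwise $m^+ \leq m+w$.
For $y \geq m+w$, part (iii) gives
$\sqrt n\,h(y) \geq (c/t)\,\Pi(\theta>y)$.
For $y \leq m-w$, part (ii) and \eqref{eq:density} give
$\sqrt n\,h(y) \geq cw^2$.
In between, $h \geq 0$. Hence
\[
\sqrt n\,g \geq \frac ct\,\Pi(\theta>M,\ |M-m|>w) \geq \frac{c}{2kt}. \qedhere
\]
\end{proof}

\subsection{Regret}

We analyze a family of rules, all of which are used in Section~\ref{sec:rate}.
For $\beta \in [1,3/2]$, let $\MinEP_\beta$ pull an arm with the largest score
\[
S_i := n_i^{3/2-\beta}\,g_i.
\]
Thus $\MinEP_{3/2}$ is \MinEP.

\begin{theorem}[Exact Regret]\label{thm:regret}
Let $\mu \in (0,1)^k$ and $\beta \in [1,3/2]$.
Under $\MinEP_\beta$, every suboptimal arm satisfies
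$N_i(T)/\log T \to \beta/d_i$ almost surely and in expectation.
Consequently
\[
\lim_{T\to\infty} \frac{R_T}{\log T} = \beta\,\LR(\mu).
\]
For \MinEP{} the limit is $\frac32\LR(\mu)$.
\end{theorem}
\begin{proof}
\emph{Upper bound.}
Let arm~1 be optimal.
Fix $\eta > 0$, $x \in (\mu_i,\mu_1)$, and $0 < d' < d(\mu_i,x)$.
Take $V$ for arm $i$ and $W$ for arm~1 from Lemma~\ref{lem:tails}.
Set $\gamma := \beta$ on $\mathcal{E}_\eta$ and $\gamma := 3$ otherwise.

Consider a step up to time $T$ in which arm $i$ is pulled. Then
\begin{equation}\label{eq:floor}
S_i = \max_j S_j \geq cT^{-\gamma}.
\end{equation}
On $\mathcal{E}_\eta$ this follows from Lemma~\ref{lem:large},
since $S_j = n_j^{1-\beta}\sqrt{n_j}\,g_j$ and $n_j \leq T+1$.
Otherwise it follows from \eqref{eq:sandwich} and $\max_j p_j \geq 1/k$.

Next, $S_i \leq n_i^{-1/2}\,\Ep[|\theta_i-m_i|;\,\theta_i>M_i]$
by \eqref{eq:sandwich}.
We split off the events $\theta_i > x$ and
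$|\theta_i-m_i| > \sqrt{2\log T/n_i}$, and use \eqref{eq:subgauss} to get
\begin{equation}\label{eq:split}
S_i \leq Q_{i,N_i}(x) + 2T^{-4}
  + \frac{\sqrt{2\log T}}{n_i}\,\Pi\big(\max_j\theta_j \leq x\big).
\end{equation}
Following \citet{AG}, we compare the last probability with $p_1$.
Independence gives $p_1 \geq Q_{1,N_1}(x)\,\Pi(M_1 \leq x)$,
so by \eqref{eq:sandwich},
\[
\Pi\big(\max_j\theta_j \leq x\big)
\leq \Big(\frac{1}{Q_{1,N_1}(x)}-1\Big)p_1
\leq Wn_1^{-3}p_1
\leq CWS_1
\leq CWS_i.
\]
Hence either $n_i \leq CW\sqrt{\log T}$,
or the last term of \eqref{eq:split} is at most $S_i/2$.
In the second case, \eqref{eq:floor} and \eqref{eq:split} give
$Q_{i,N_i}(x) \geq cT^{-\gamma}$ once $T$ exceeds a deterministic threshold.
Different pulls of arm $i$ occur at different values of $N_i$, so
\[
N_i(T) \leq CW\sqrt{\log T} + V + \frac{\gamma\log T}{d'} + C.
\]
The constants are deterministic, $V$ and $W$ are integrable,
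and $\EE\gamma \leq \beta + 3\,\PP(\mathcal{E}_\eta^c)$.
Divide by $\log T$ and let $T \to \infty$.
Then let $\eta \downarrow 0$, $d' \uparrow d(\mu_i,x)$, and $x \uparrow \mu_1$.
This gives the upper bound $\beta/d_i$, almost surely and in expectation.

\emph{Lower bound.}
Fix $x \in (\mu^*,1)$.
Let $j$ be a most pulled arm at time $T$,
and consider the last step up to $T$ in which it was pulled.
In that step $n_j \geq T/k$, so
$S_i \leq S_j \leq n_j^{-\beta} \leq CT^{-\beta}$ by \eqref{eq:sandwich}.
Let $s \leq N_i(T)$ be the pull count of arm $i$ in that step.
By \eqref{eq:Z} and \eqref{eq:sandwich},
\begin{equation}\label{eq:lower}
Z_x\,(s+2)^{-3}\,Q_{i,s}(x) \leq CT^{-\beta}.
\end{equation}
This forces $s \to \infty$.
Lemma~\ref{lem:tails}(i) then gives
$\liminf N_i(T)/\log T \geq \beta/d(\mu_i,x)$ almost surely.
Let $x \downarrow \mu^*$, and apply Fatou's lemma for the expectation.
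\end{proof}

The experiments of \citet{Leike} use the means $0.6, 0.5, 0.4, 0.4$.
There the regret of \MinEP{} grows like $14.7\log T$, up to rounding.
The constant is $9.8$ for $\MinEP_1$,
the same as for Thompson sampling \citep{KKM}.

\section{Other Deviation Functions}

With $\ell(u) = u^\alpha$, the balance from the introduction
predicts the factor $1+\alpha/2$.
This suggests that small powers approach the Lai--Robbins bound.
We show that the prediction fails for every $\alpha < 1$,
and that no deviation function gets below $3/2$.

\subsection{A Formula for the Gain}

Extend $f$ by zero outside $[0,1]$.
For a measurable $G: \mathbb{R} \to [0,1]$ define
\[
U(r) := \int_{m+r}^{m^++r} \theta\,Gf\,d\theta
      - \int_{m^-+r}^{m+r} (1-\theta)\,Gf\,d\theta.
\]
This is the expected decrease of $\Ep[G(\theta);\,\theta-m>r]$ from one pull.
By taking complements,
the expected decrease of $\Ep[G(\theta);\,\theta-m<-r]$ is $-U(-r)$.
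Since $\ell(u) = \int_0^1 \mathbf{1}\{u>r\}\,\ell'(r)\,dr$, we obtain
\begin{equation}\label{eq:layer}
\int_0^1 \phi\,Gf\,d\theta = \int_0^1 \big(U(r)-U(-r)\big)\,\ell'(r)\,dr.
\end{equation}

\begin{lemma}[Size of $U$]\label{lem:U}
Let $m \in [\eta,1-\eta]$ and $|r| \leq 1$.
Then $|U(r)| \leq Cn^{-1/2}$.
If $G$ is $L\sqrt n$-Lipschitz, then $|U(r)| \leq Cn^{-1}e^{-nr^2/4}$.
The constants depend only on $\eta$ and $L$.
\end{lemma}
\begin{proof}
The two intervals of integration have total length $1/(n+1)$,
so the first bound follows from \eqref{eq:density}.
For the second we may assume $n \geq 2/\eta$,
so that $f$ is continuous on $\mathbb{R}$.
By \eqref{eq:density}, both integrands have Lipschitz constant
at most $Cne^{-nr^2/2}$ within distance $1/n$ of $m+r$.
Replacing them by their values at $m+r$ gives
\[
U(r) = \frac{r}{n+1}\,(Gf)(m+r) + O\big(n^{-1}e^{-nr^2/2}\big).
\]
Finally $|r|f(m+r) \leq C\sqrt n\,|r|\,e^{-nr^2/2} \leq Ce^{-nr^2/4}$.
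\end{proof}

Let $\Lambda_n := \int_0^1 e^{-nr^2/4}\,\ell'(r)\,dr$.
Integration by parts shows that for $\alpha \geq 0$,
\begin{equation}\label{eq:Lambda}
\ell(u) = O(u^\alpha) \quad\Longrightarrow\quad \Lambda_n = O(n^{-\alpha/2}).
\end{equation}

\subsection{The Trap}

An arm is at risk when its estimate is just above the mean of a well-known rival.
If $\ell$ is too steep near $0$, the gain of such an arm is negative
and the agent abandons it.

\begin{proposition}[Steep Deviation Functions Fail]\label{prop:trap}
If $\MinEP[\ell]$ is uniformly good on two-armed bandits,
then $\ell(u) = O(u^\alpha)$ for every $\alpha < 1$.
\end{proposition}
\begin{proof}
For odd $n = 2b+1$, let $h_n$ be the function $h$
of the posterior $\mathrm{Beta}(b+1,b)$.
With $\delta := 1/(2n)$, this posterior has
\[
m^- = \tfrac12, \qquad m = \tfrac12+\delta, \qquad m^+ = \tfrac12+\tfrac{1}{n+1}.
\]

\emph{Step 1: $h_n(1/2) \geq -n^{-2}$ for all large odd $n$.}
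Let $T := n^{10}$ and run the policy on the bandit $(1/4,1/2)$.
Consider two events:
that $N_1(T) \leq b-1$,
and that $|m_2-\frac12| \leq n^{-4}$ at every sample size $s \geq T/2$ of arm~2.
Both have probability tending to one,
the first by uniform goodness and Markov's inequality,
the second by Hoeffding's inequality and a union bound.
They depend only on the rewards of arm~2 and the first $b-1$ rewards of arm~1.
So for large $n$ there are a string of $b-1$ rewards for arm~1
and a positive-probability set of reward sequences for arm~2
on which both events occur.
Extend the string to one with $b$ ones and $b-1$ zeros.

These rewards also have positive probability in the bandit $(3/4,1/2)$.
On them, if arm~1 ever reaches $2b-1$ pulls, it does so after time $T$,
and its posterior is then $\mathrm{Beta}(b+1,b)$.
From then on $n_2 \geq T/2$, so $\Ep|\theta_2-\frac12| \leq 2n^{-4}$.
By \eqref{eq:density}, $h_n$ is $C\sqrt n$-Lipschitz.
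As long as arm~1 is not pulled again,
\eqref{eq:gain}, \eqref{eq:layer}, and the first bound of Lemma~\ref{lem:U} give
\[
g_1 \leq h_n(1/2) + Cn^{-7/2}
\qquad\text{and}\qquad
g_2 \geq -Cn_2^{-1/2} \geq -Cn^{-5}.
\]
If $n$ is large and $h_n(1/2) < -n^{-2}$, then $g_1 < g_2$ forever.
The best arm is then pulled at most $2b-1$ times with positive probability.
So the regret is linear, a contradiction.

\emph{Step 2: an upper bound on $h_n(1/2)$.}
Apply \eqref{eq:layer} with $G$ the indicator of $(1/2,\infty)$, and let $r > 0$.
Since $m^- = 1/2$, the value of $U(r)$ is the same as for $G \equiv 1$.
Thus $U(r) \leq Cn^{-1}e^{-nr^2/4}$ by Lemma~\ref{lem:U}.

For $r > \delta$ the second integral in $U(-r)$ vanishes, so $U(-r) \geq 0$.
For $r \leq \delta$, note that
$\theta f \propto \theta^{b+1}(1-\theta)^{b-1}$ increases on $[\frac12,m^+]$,
while $(1-\theta)f \propto \theta^b(1-\theta)^b$ decreases there.
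Both equal $f(\frac12)/2$ at $\frac12$.
Since $m^+-m \geq \delta-n^{-2}$,
\[
U(-r) \geq \tfrac12 f(\tfrac12)\big((\delta-n^{-2})-(\delta-r)\big)
      = \tfrac12 f(\tfrac12)\,(r-n^{-2}).
\]
By \eqref{eq:density}, $f(\frac12)$ is of order $\sqrt n$.
Moreover $\ell(\delta) \leq C\Lambda_n$ and
$\int_0^\delta r\,\ell'(r)\,dr \geq \frac\delta2(\ell(\delta)-\ell(\delta/2))$.
Hence
\[
h_n(1/2) \leq \frac{C\Lambda_n}{n}
  - \frac{c}{\sqrt n}\Big(\ell\big(\tfrac{1}{2n}\big)-\ell\big(\tfrac{1}{4n}\big)\Big).
\]

\emph{Step 3: iteration.}
Suppose $\ell(u) = O(u^\alpha)$ for some $\alpha \in [0,1)$.
By Steps 1 and 2 and \eqref{eq:Lambda}, for all large odd $n$,
\[
\ell\big(\tfrac{1}{2n}\big)-\ell\big(\tfrac{1}{4n}\big)
\leq Cn^{-1/2}\Lambda_n + Cn^{-3/2} \leq Cn^{-(1+\alpha)/2}.
\]
For $n = 2^j+1$, consecutive intervals $[\frac{1}{4n},\frac{1}{2n}]$ overlap.
Summing the geometric series and using continuity of $\ell$ at $0$,
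we get $\ell(u) = O(u^{(1+\alpha)/2})$.
The supposition holds for $\alpha = 0$,
and the iterates of $\alpha \mapsto (1+\alpha)/2$ converge to $1$.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}[Absolute Deviation Is Optimal]\label{thm:barrier}
Let $\ell$ be a deviation function such that
$\MinEP[\ell]$ is uniformly good both with two arms and with $k$ arms.
Then for every $\mu \in (0,1)^k$,
\[
\liminf_{T\to\infty} \frac{R_T}{\log T} \geq \frac32\,\LR(\mu).
\]
If in addition $\ell(u) = O(u^\alpha)$ with $\alpha > 1$,
then $3/2$ can be replaced by $1+\alpha/2$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:trap}, it suffices to show that
$\ell(u) = O(u^\alpha)$ with $\alpha > 0$
implies the bound with the factor $\beta := 1+\alpha/2$.
Fix a suboptimal arm $i$ and numbers $\mu_i < z < \mu^* < x < 1$.
We argue on a fixed sample path in some $\mathcal{E}_\eta$.

As before, let $j$ be a most pulled arm at time $T$,
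and consider the last step up to $T$ in which it was pulled.
Almost surely, $j$ is optimal for all large $T$.
Indeed, by Markov's inequality, the probability of
$2^l/k$ or more suboptimal pulls in $2^{l+1}$ steps is summable in $l$.
Since $n_j \geq T/k$, \eqref{eq:density} shows that
$G_j$ is $C\sqrt{n_j}$-Lipschitz.
By \eqref{eq:layer}, Lemma~\ref{lem:U}, and \eqref{eq:Lambda},
\[
g_i \leq g_j \leq C\Lambda_{n_j}/n_j \leq CT^{-\beta}.
\]

The step in question occurs no earlier than $T/k$.
By uniform goodness, $n_i \to \infty$ and $m_i \to \mu_i$ along these steps.
The derivative $\ell'$ is uniformly continuous on compact subsets of $(0,1]$.
So the mean value theorem gives, uniformly in $\theta \in [z,1]$,
\[
(n_i+1)\,\phi_i(\theta) = (\theta-m_i)\,\ell'(\theta-m_i) + o(1) \geq c.
\]
For $\theta \leq z$ we have $|\phi_i| \leq 1$ and
$G_i(\theta) \leq \Pi(\theta_j \leq z) \leq 2e^{-cT}$ by \eqref{eq:subgauss}.
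Thus \eqref{eq:Z} and \eqref{eq:gain} give
\[
g_i \geq \frac{c}{n_i}\,Z_x\,Q_{i,N_i}(x) - 2e^{-cT}.
\]
The two bounds on $g_i$ imply \eqref{eq:lower},
and we conclude as in the proof of Theorem~\ref{thm:regret}.
\end{proof}

For $\ell(u) = u^\alpha$ with $\alpha < 1$,
the greedy policy is therefore not uniformly good on two arms.
For $\alpha > 1$ it either fails to be uniformly good
or pays a factor larger than $3/2$.

\section{The Rate of Exploration Potential}\label{sec:rate}

We return to $\ell(u) = u$ and now allow arbitrary policies,
including randomized and farsighted ones.
Assume that arm~1 is the unique best arm,
and write $\EP_T$ for the exploration potential after $T$ steps.
Let $D_T^*$ be the value of $D_1$ computed from the first $T$ rewards of arm~1.
This is what $\EP_T$ would be if the other arms did not exist.
By \eqref{eq:D}, almost surely
\[
\sqrt T\,D_T^* \to v := \sqrt{2\mu_1(1-\mu_1)/\pi}.
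\]

\begin{definition}[Excess Exploration Potential]
The \emph{excess} at time $T$ is $X_T := \EP_T - D_T^*$.
\end{definition}

\begin{theorem}[Expansion of the Excess]\label{thm:excess}
Every uniformly good policy satisfies
\[
X_T = \Big(\frac v2 + o_P(1)\Big)\,T^{-3/2}\sum_{i\neq1}N_i(T)
      \;+\; \sum_{i\neq1} e^{-(d_i+o_P(1))\,N_i(T)}.
\]
\end{theorem}
\begin{proof}
By the definition of $\EP$,
\[
X_T = (D_1 - D_T^*) + \sum_{i\neq1}A_i,
\qquad
A_i := \Ep\big[|\theta_i-m_i|-|\theta_1-m_1|;\ \theta_i>M_i\big].
\]
Let $F := \sum_{i\neq1}N_i(T)$.
By uniform goodness, $F = T^{o_P(1)}$ and every $N_i(T)$ tends to infinity.

Given the history, the next $F$ rewards of arm~1 are i.i.d.\ with mean $\mu_1$.
If their sum is $Y$, then revealing them changes $m_1$ by
$(Y-Fm_1)/(T+2) = o_P(F/T)$.
It also changes $n_1$ from $T+2-F$ to $T+2$.
So \eqref{eq:D} gives
\[
D_1 - D_T^* = \Big(\frac v2 + o_P(1)\Big)FT^{-3/2} + O_P(T^{-3/2}),
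\]
and the last term is absorbed because $F \to \infty$.

Now fix $i \neq 1$ and $0 < \varepsilon < \min\{\Delta_i/8,\,1-\mu_1\}$.
With probability tending to one, two things hold.
First, $\Pi(|\theta_1-\mu_1|>\varepsilon) \leq e^{-cT}$ by \eqref{eq:subgauss}.
Second, the integrand of $A_i$ lies in $[\Delta_i/2,1]$
whenever $\theta_i > \theta_1$ and $|\theta_1-\mu_1| \leq \varepsilon$.
With \eqref{eq:Z} we obtain
\[
\tfrac12\Delta_i\,Z_{\mu_1+\varepsilon}\,Q_{i,N_i}(\mu_1+\varepsilon) - 2e^{-cT}
\;\leq\; A_i \;\leq\;
Q_{i,N_i}(\mu_1-\varepsilon) + e^{-cT}.
\]
The terms $e^{-cT}$ are negligible because $N_i/T \to 0$ in probability.
Since $\varepsilon$ is arbitrary,
Lemma~\ref{lem:tails}(i) gives $A_i = e^{-(d_i+o_P(1))N_i}$.
\end{proof}

The first term of the expansion is the precision lost on the best arm
by pulling the others.
The second is the remaining doubt about which arm is best.

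\begin{corollary}[Tradeoff]\label{cor:tradeoff}
Let $\mu \in (0,1)^k$ have a unique best arm.
\begin{enumerate}[(i)]
\item Every uniformly good policy has $\sqrt T\,\EP_T \to v$ in probability.
\item If a uniformly good policy has $X_T \leq T^{-\beta+o_P(1)}$,
then $\beta \leq 3/2$ and $\liminf R_T/\log T \geq \beta\,\LR(\mu)$.
\item For $\beta \in [1,3/2]$, the policy $\MinEP_\beta$ has
$X_T = T^{-\beta+o_P(1)}$ and $R_T/\log T \to \beta\,\LR(\mu)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:excess}, $X_T > 0$ with probability tending to one, and
\[
-\frac{\log X_T}{\log T}
= \min\Big\{\frac32,\ \min_{i\neq1}\frac{d_iN_i(T)}{\log T}\Big\} + o_P(1).
\]
The Lai--Robbins bound now gives $X_T \leq T^{-1+o_P(1)}$, which proves (i).
Under the hypothesis of (ii) we get $\beta \leq 3/2$ and
$d_iN_i(T)/\log T \geq \beta - o_P(1)$ for all $i \neq 1$.
The regret bound follows because $N_i \geq 0$.
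Part (iii) follows from Theorem~\ref{thm:regret}.
\end{proof}

\section{Discussion}

Our results support two choices made by \citet{Leike},
at least in Bernoulli bandits.
No deviation function gives a uniformly good greedy agent
a better regret constant than the absolute deviation does.
And no uniformly good policy drives the excess to zero
with a better exponent than the greedy one.
They also show that minimizing $\EP$ and minimizing regret are different goals.
An agent with optimal regret already has the best possible leading term of $\EP$
among uniformly good policies.
The additional $50\%$ of suboptimal pulls made by \MinEP{}
only improve the next term, from $T^{-1}$ to $T^{-3/2}$
up to subpolynomial factors.
Multiplying each gain by $\sqrt{n_i}$ removes this surplus.

The regret statements are asymptotic for a fixed bandit,
and we have used the uniform prior throughout.
The example in the introduction shows that some condition on the prior is needed.
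For which priors and reward distributions is $\EP$ a supermartingale?
Can a deviation function that treats overestimates and underestimates differently
get below $3/2$?
What is the worst-case regret of \MinEP?

\begin{thebibliography}{10}

\bibitem[Agrawal and Goyal(2013)]{AG}
S.~Agrawal and N.~Goyal.
Further optimal regret bounds for Thompson sampling.
In \emph{Artificial Intelligence and Statistics}, 2013.

\bibitem[Barbier-Chebbah et~al.(2023)]{AIM}
A.~Barbier-Chebbah, C.~L. Vestergaard, J.-B. Masson, and E.~Boursier.
Approximate information maximization for bandit games.
arXiv:2310.12563, 2023.

\bibitem[Bect et~al.(2019)]{BBG}
J.~Bect, F.~Bachoc, and D.~Ginsbourger.
A supermartingale approach to Gaussian process based sequential design of experiments.
\emph{Bernoulli}, 25(4A), 2019.

\bibitem[DeGroot(1962)]{DeGroot}
M.~H. DeGroot.
Uncertainty, information, and sequential experiments.
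\emph{Annals of Mathematical Statistics}, 33(2), 1962.

\bibitem[Kaufmann et~al.(2012)]{KKM}
E.~Kaufmann, N.~Korda, and R.~Munos.
Thompson sampling: An asymptotically optimal finite-time analysis.
In \emph{Algorithmic Learning Theory}, 2012.

\bibitem[Lai and Robbins(1985)]{LR}
T.~L. Lai and H.~Robbins.
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6(1), 1985.

\bibitem[Leike(2016)]{Leike}
J.~Leike.
Exploration potential.
arXiv:1609.04994, 2016.

\bibitem[Marchal and Arbel(2017)]{MA}
O.~Marchal and J.~Arbel.
On the sub-Gaussianity of the Beta and Dirichlet distributions.
\emph{Electronic Communications in Probability}, 22, 2017.

\bibitem[Reddy et~al.(2016)]{RCV}
G.~Reddy, A.~Celani, and M.~Vergassola.
Infomax strategies for an optimal balance between exploration and exploitation.
\emph{Journal of Statistical Physics}, 163(6), 2016.

\bibitem[Ryzhov(2016)]{Ryzhov}
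I.~O. Ryzhov.
On the convergence rates of expected improvement methods.
\emph{Operations Research}, 64(6), 2016.

\end{thebibliography}

\end{document}
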